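# A Short Convergence Proof for the Penalization-Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note deals with the iteration $x_k=(I+\lambda_k\beta_k\partial\Psi)^{-1}(x_{k-1}-\lambda_kAx_{k-1})$ for a variational inequality posed on $C=\operatorname{argmin}\Psi$ in a real Hilbert space, where $\Psi$ is proper, convex and lower semicontinuous and $\beta_k\to+\infty$. Moudafi and Al-Shemas proved weak convergence to a solution when $A$ is $1/L$-inverse strongly monotone, the steps stay in a compact subset of $]0,2/L[$, solutions exist, and a summability condition holds at every solution. We give a short proof based on the inequality that defines a proximal point. It uses no graph convergence, no maximality of a sum of operators and no asymptotic regularity. It also needs the summability condition at one solution only, which is a strictly weaker assumption.

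## 1. Introduction

Throughout, $H$ is a real Hilbert space, $A:H\to H$ is an operator, and $\Psi:H\to\mathbb R\cup\{+\infty\}$ is a proper lower semicontinuous convex function with $C:=\operatorname{argmin}\Psi\neq\emptyset$. Subtracting a constant, we take $\min\Psi=0$. We consider the variational inequality, in the sense of Stampacchia [1],

$$\text{find } z\in C\text{ such that }\langle Az,c-z\rangle\ge0\quad\forall c\in C,\tag{1.1}$$

and write $\mathrm{VI}(A,C)$ for its set of solutions. Given $x_0\in H$ and positive parameters $\lambda_k,\beta_k$ with $\beta_k\to+\infty$, the penalization-gradient algorithm is

$$x_k=(I+\lambda_k\beta_k\partial\Psi)^{-1}(x_{k-1}-\lambda_kAx_{k-1}),\qquad k\ge1.\tag{1.2}$$

In [2, Theorem 2.1], Moudafi and Al-Shemas obtain weak convergence of (1.2) under the hypotheses of Theorem 2.1 below, with (2.2) required at every solution. Their proof, the only one we know, first shows that $x_k-x_{k-1}\to0$ and then passes to the limit in an inclusion for $A+\beta_k\partial\Psi$. This calls for the graph convergence of $\beta_k\partial\Psi$ to the normal cone operator $N_C$, its stability under addition of $A$, and a weak-strong closedness argument for maximal monotone operators.

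All of these steps can be omitted. We fix one solution $z$ and move the constant vector $Az$ from the gradient step into the proximal step. A single estimate then shows that each weak cluster point $w$ satisfies $Aw=Az$, $\Psi(w)=0$ and $\langle Az,w-z\rangle\le0$. These three relations give (1.1) at once.

Several ingredients come from earlier work. Pairing the penalty with a normal vector such as $-Az$ is due to Attouch and Czarnecki [3] and to Attouch, Czarnecki and Peypouquet [4]; see [5, 6] for further developments. The estimate closest to ours is that of Banert and Boţ [7, Lemma 3], whose scheme contains (1.2) and is shown to converge ergodically for square-summable, nonsummable steps. These works assume a summability condition on the Fenchel conjugate of $\Psi$ or on a Fitzpatrick function. The three relations above are modelled on Mangasarian's description of the solution set of a convex program [8], and recognizing a solution by comparison with a known one is in the spirit of Bruck [9]. The boundedness argument is that of [2]. The step we have not met elsewhere is the lower bound (2.7), which lets this approach work under the hypothesis of [2].

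Let us recall the background. Bounded sequences in $H$ have weakly convergent subsequences, and lower semicontinuous convex functions are weakly lower semicontinuous. If $f$ is proper, convex and lower semicontinuous and $u\in H$, then by [10] the point $p=\operatorname{prox}_f(u):=(I+\partial f)^{-1}u$ is well defined and is characterized by

$$f(y)\ge f(p)+\langle u-p,y-p\rangle\quad\forall y\in H.\tag{1.3}$$

We use two classical lemmas, the second due to Opial [11], and include their proofs.

**Lemma 1.1.** *The mapping $\operatorname{prox}_f$ is nonexpansive, and $p=\operatorname{prox}_f(u)$ satisfies*

$$\|p-y\|^2+2f(p)\le\|u-y\|^2+2f(y)\quad\forall y\in H.\tag{1.4}$$

*Proof.* If $p'=\operatorname{prox}_f(u')$, adding (1.3) for $(u,p,p')$ and for $(u',p',p)$ gives $\|p-p'\|^2\le\langle u-u',p-p'\rangle$, whence nonexpansiveness. For (1.4), combine (1.3) with $\|u-y\|^2\ge\|p-y\|^2-2\langle u-p,y-p\rangle$. □

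**Lemma 1.2.** *Let $\emptyset\ne F\subset H$. If $\|x_k-y\|$ converges for each $y\in F$ and all weak cluster points of $(x_k)$ lie in $F$, then $(x_k)$ converges weakly to a point of $F$.*

*Proof.* The sequence is bounded, so it suffices to show that any two weak cluster points $w,w'$ coincide. The quantity $2\langle x_k,w-w'\rangle=\|x_k-w'\|^2-\|x_k-w\|^2+\|w\|^2-\|w'\|^2$ converges. Hence $\langle w,w-w'\rangle=\langle w',w-w'\rangle$, that is, $w=w'$. □

## 2. Main Results

### 2.1. Weak Convergence

**Theorem 2.1.** *Suppose that, for some $L>0$,*

$$\langle Ax-Ay,x-y\rangle\ge\frac1L\|Ax-Ay\|^2\quad\forall x,y\in H,\tag{2.1}$$

*that $\lambda_k\in\,]\varepsilon,2/L-\varepsilon[$ for some $\varepsilon>0$, and that $\beta_k\to+\infty$. If there is at least one $z\in\mathrm{VI}(A,C)$ with*

$$\sum_{k\ge1}\|z-z_k\|<+\infty,\qquad z_k:=(I+\lambda_k\beta_k\partial\Psi)^{-1}(z-\lambda_kAz),\tag{2.2}$$

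*then every sequence generated by (1.2) converges weakly to a point of $\mathrm{VI}(A,C)$.*

*Proof.* Put $\delta_k=\|z-z_k\|$ and

$$B=A-Az,\qquad u_k=x_{k-1}-\lambda_kBx_{k-1},\qquad f_k=\lambda_k\big(\beta_k\Psi+\langle Az,\cdot-z\rangle\big).\tag{2.3}$$

Since $\partial f_k=\lambda_k\beta_k\partial\Psi+\lambda_kAz$, we have $x_k=\operatorname{prox}_{f_k}(u_k)$ and $z_k=\operatorname{prox}_{f_k}(z)$. We will apply Lemma 1.2 to

$$F=\{y\in C:\ By=0,\ \langle Az,y-z\rangle\le0\}.\tag{2.4}$$

This set contains $z$. It consists of solutions, because $\langle Ay,c-y\rangle=\langle Az,c-z\rangle-\langle Az,y-z\rangle\ge0$ for $y\in F$ and $c\in C$.

Let $y\in F$, so that $f_k(y)\le0$ and $By=0$. Use (1.4), then expand the square and use (2.1) with $\lambda_k(2/L-\lambda_k)\ge\varepsilon^2$:

$$\|x_k-y\|^2+2f_k(x_k)\le\|u_k-y\|^2\le\|x_{k-1}-y\|^2-\varepsilon^2\|Bx_{k-1}\|^2.\tag{2.5}$$

Nonexpansiveness and the second inequality, with $y=z$, give

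$$\|x_k-z\|\le\|u_k-z\|+\delta_k\le\|x_{k-1}-z\|+\delta_k,\tag{2.6}$$

so $(x_k)$ is bounded. Thus $M:=\sup_k\|x_k-z_k-\lambda_kAz\|$ is finite. By (1.3) at $z_k$ and $\Psi\ge0$,

$$f_k(x_k)\ge f_k(z_k)+\langle z-z_k,x_k-z_k\rangle\ge\langle z-z_k,\,x_k-z_k-\lambda_kAz\rangle\ge-M\delta_k.\tag{2.7}$$

By (2.5), the sequence $\|x_k-y\|^2-2M\sum_{j\le k}\delta_j$ drops at step $k$ by at least the sum of the two nonnegative terms $2(f_k(x_k)+M\delta_k)$ and $\varepsilon^2\|Bx_{k-1}\|^2$. It is bounded below, so it converges and both terms tend to zero. Therefore

$$\lim_k\|x_k-y\|\text{ exists for all }y\in F,\qquad f_k(x_k)\to0,\qquad\|Bx_k\|\to0.\tag{2.8}$$

Now let $x_k\rightharpoonup w$ along a subsequence, and take limits along it. Since $f_k(x_k)/\lambda_k\to0$,

$$0\le\beta_k\Psi(x_k)\to-\langle Az,w-z\rangle.\tag{2.9}$$

Hence $\langle Az,w-z\rangle\le0$ and $\Psi(x_k)\to0$, and weak lower semicontinuity gives $w\in C$. Finally, by (2.1),

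$$\|Bw\|^2=\lim\|Bx_k-Bw\|^2\le L\lim\langle Bx_k-Bw,x_k-w\rangle=0.\tag{2.10}$$

So $w\in F$, and Lemma 1.2 applies. □

**Remark 2.2.** (i) Theorem 2.1 contains [2, Theorem 2.1], where $\mathrm{VI}(A,C)\ne\emptyset$ and (2.2) is assumed for all $z\in\mathrm{VI}(A,C)$. One solution is enough because the term $f_k(x_k)$ in (2.5) does not depend on $y$.

(ii) Theorem 2.1 remains true if (2.2) is replaced by $\sum_k\eta_k<+\infty$, where $\eta_k:=-\inf f_k\ge0$. Indeed, (2.5) then makes $(x_k)$ bounded, and the rest of the proof runs with $\eta_k$ in place of $M\delta_k$. In terms of the conjugate $\Psi^*$ and the support function $\sigma_C$,

$$\eta_k=\lambda_k\beta_k\big[\Psi^*(p/\beta_k)-\sigma_C(p/\beta_k)\big],\qquad p=-Az,\tag{2.11}$$

so this is the condition of [4] for one normal vector. It does not follow from the hypothesis of [2], as Application (2) shows.

### 2.2. Strong Convergence

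The same functions $f_k$ give the strong convergence result [2, Proposition 2.3], without the assumption made there that $(\lambda_k)$ converges.

**Proposition 2.3.** *Let $A$ be $L$-Lipschitz continuous and satisfy $\langle Ax-Ay,x-y\rangle\ge\alpha\|x-y\|^2$ for all $x,y\in H$, where $\alpha,L>0$. If $\lambda_k\in\,]\varepsilon,2\alpha/L^2-\varepsilon[$ for some $\varepsilon>0$ and $\beta_k\to+\infty$, then (1.1) has exactly one solution, and every sequence generated by (1.2) converges strongly to it.*

*Proof.* Since $1-2\lambda_k\alpha+\lambda_k^2L^2\le1-\varepsilon^2L^2$, the mappings $I-\lambda_kA$ are contractions with a common constant $\theta<1$. The solutions of (1.1) are the fixed points of $P_C(I-\lambda_1A)$, where $P_C$ is the projection onto $C$, so there is exactly one, say $z$. With $z_k,\delta_k,f_k$ as before, nonexpansiveness gives

$$\|x_k-z\|\le\theta\|x_{k-1}-z\|+\delta_k.\tag{2.12}$$

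Taking $f=f_k$ and $u=y=z$ in (1.3), we get

$$\delta_k^2+\lambda_k\beta_k\Psi(z_k)\le\lambda_k\langle Az,z-z_k\rangle.\tag{2.13}$$

Thus $\delta_k\le\lambda_k\|Az\|$ and $\Psi(z_k)\to0$, so $(z_k)$ is bounded with all its weak cluster points in $C$. By (1.1), $\limsup\langle Az,z-z_k\rangle\le0$, and (2.13) yields $\delta_k\to0$. By (2.12), $\ell:=\limsup\|x_k-z\|$ is finite and satisfies $\ell\le\theta\ell$. Hence $\ell=0$. □

## 3. Applications

### (1) Penalties with Quadratic Growth

Suppose that $\Psi\ge(\gamma/2)\operatorname{dist}(\cdot,C)^2$ for some $\gamma>0$, and let $z$ be a solution. By (1.1),

$$\langle Az,x-z\rangle\ge\langle Az,x-P_Cx\rangle\ge-\|Az\|\operatorname{dist}(x,C),\tag{3.1}$$

so that $\eta_k\le\lambda_k\|Az\|^2/(2\gamma\beta_k)$. Under (2.1) and the step condition of Theorem 2.1, Remark 2.2(ii) therefore gives weak convergence whenever $\sum_k1/\beta_k<+\infty$. The case $\Psi=\frac12\operatorname{dist}(\cdot,C)^2$ is treated in [2].

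### (2) A Hierarchical Problem That Separates the Hypotheses

Take $H=\mathbb R^2$, $A\equiv(0,-1)$, $L=1$ and $\lambda_k=1$. Let $\Psi(s,t)=+\infty$ for $s<0$, and

$$\Psi(s,t)=\sup_{r\in\mathbb R}\Big(rt-\frac{r^2}{2}\sqrt s\Big)\quad\text{for }s\ge0.\tag{3.2}$$

As a supremum of lower semicontinuous convex functions, $\Psi$ is lower semicontinuous and convex. It equals $t^2/(2\sqrt s)$ for $s>0$, and $\mathrm{VI}(A,C)=C=[0,+\infty[\,\times\{0\}$.

Let $z=(\sigma,0)\in C$ and $\beta_k\ge1$. The equation $(s,t)+\beta_k\nabla\Psi(s,t)=(\sigma,1)$ reads

$$t=\frac{\sqrt s}{\sqrt s+\beta_k},\qquad(s-\sigma)\sqrt s=\frac{\beta_k}{4(\sqrt s+\beta_k)^2}.\tag{3.3}$$

It has a solution with $s>\sigma$ by the intermediate value theorem, and this solution is $z_k$. From $(s-\sigma)\sqrt s\le1/(4\beta_k)$ we get $s\le\sigma+1$, and hence $0<t\le\sqrt{\sigma+1}/\beta_k$. If $\sigma>0$, then $s-\sigma\le1/(4\beta_k\sqrt\sigma)$, so $\delta_k=O(1/\beta_k)$. If $\sigma=0$, then $1/(16\beta_k)\le s^{3/2}\le1/(4\beta_k)$, so $\delta_k$ is of exact order $\beta_k^{-2/3}$.

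For $\beta_k=k^{3/2}$, condition (2.2) thus holds at every solution except the origin. Theorem 2.1 applies, while the hypothesis of [2] fails.

For $\beta_k=k^2$, the hypothesis of [2] holds. However, $f_k(s,\sqrt s/\beta_k)=-\sqrt s/(2\beta_k)$ is unbounded below, so $\eta_k=+\infty$ for all $k$. This is why the proof bounds $f_k$ along the iterates, through (2.7), and not by its infimum.

## 4. Conclusion

Once the value of $A$ at one solution is placed in the proximal step, the weak convergence theorem of [2] follows from the estimates (2.5)–(2.7) and Opial's lemma, with no limit taken on operators. With the other hypotheses of that theorem unchanged, its summability condition is needed at that solution alone.
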